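\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Score}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\cf}{cf}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\SOS}{SOS}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title[Sum-of-squares lower bounds for graph matching]{Sum-of-squares lower bounds for seeded and unseeded graph matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
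We ask how many seeds a convex relaxation needs in order to match two Erd\H{o}s--R\'enyi graphs with edge probability $p\le 1/2$ and correlation $\rho$. Let $\rho=n^{-\theta}$ with $0<\theta<1/2$, let $np\rho\ge C\log n$, and leave $n^{1-\alpha}$ vertices unrevealed. If $\alpha>\theta$, the true permutation is the unique optimum of the bistochastic $\ell_1$ linear program. If $\alpha<\theta$, it is not an optimum of that program, nor of the sum-of-squares relaxation of the edge overlap at any level up to $n^{c(\theta-\alpha)}$.

The main step is a lower bound for the unseeded problem. For two independent graphs with $1/n\le p\le 1/2$, level $\ell\le n^c$ of the hierarchy cannot rule out an alignment with $pn^2/(\ell\log n)^C$ more common edges than a random one. To our knowledge, this is the first lower bound for random graph matching at arbitrary levels of the hierarchy. At $p=n^{-1/2}$ it gives an integrality gap of $n^{1/2-\delta}$ at level $n^{c\delta}$ for maximum quadratic assignment, where the exponent $1/2$ is best possible. The lower bounds lose polylogarithmic factors and do not cover constant correlation.
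\end{abstract}

\maketitle

\section{Introduction}

In graph matching one observes two related networks and looks for the hidden bijection between their vertices. The natural estimator maximizes the number of common edges. This is a quadratic assignment problem, and a standard way to approach it is through a convex relaxation.

The benchmark model consists of two Erd\H{o}s--R\'enyi graphs with edge probability $p\le1/2$ and edge correlation $\rho$. Exact recovery becomes information-theoretically possible when $n\min\{p\rho,\rho^2\}$ is of order $\log n$ \cite{CK,WXY}, which allows $\rho$ to be polynomially small. Known efficient algorithms need much more. Mao, Wu, Xu, and Yu \cite{MWXY} require $\rho^2$ to exceed Otter's constant, and Ding and Li \cite{DL} handle any constant $\rho$ when the average degree is polynomial. Ding, Du, and Li \cite{DDL} gave low-degree evidence that such a gap is inherent.

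Less is known about the limits of convex relaxations. Lyzinski et al.\ \cite{Lyz} showed that the least-squares relaxation over bistochastic matrices is typically not exact, and its transition for Gaussian matrices was studied in \cite{VWM,MVVW}. For the far stronger sum-of-squares hierarchy, O'Donnell, Wright, Wu, and Zhou \cite{OWWZ} proved lower bounds on specially constructed graphs that encode linear equations. We know of no comparable result for Erd\H{o}s--R\'enyi graphs.

\subsection{Seeded graph matching}

Revealed correspondences, or seeds, make efficient recovery much easier \cite{LFP,MX}. Fraiman and Nisenzon \cite{FN} studied the almost fully seeded regime, in which $n^{1-\alpha}$ vertices are unrevealed. For block models with logarithmic degree and constant correlation, they showed that a bistochastic $\ell_1$ linear program reaches the information-theoretic threshold, as does counting common seed neighbors. Their argument works because the edges to the seeds outweigh the edges among the unrevealed vertices.

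This raises two questions. Does the linear program need almost all vertices to be seeds? If so, can a stronger relaxation make do with fewer?

\subsection{Our contribution}

We answer both questions for polynomially small correlation. Let $\rho=n^{-\theta}$ with $0<\theta<1/2$, and let $np\rho\ge C\log n$. The linear program is exact when $\alpha>\theta$. When $\alpha<\theta$, neither it nor the sum-of-squares relaxation at any level up to $n^{c(\theta-\alpha)}$ is exact (Corollary~\ref{cor:threshold}). Thus polynomially many levels of the hierarchy do not improve on the exponent reached by the linear program. In contrast, counting common seed neighbors succeeds for every $\alpha>0$.

The lower bound also applies without seeds. For independent graphs with $1/n\le p\le1/2$ and levels $2\le\ell\le n^c$, the value of the relaxation is at least
\[
p^2\binom n2+\frac{pn^2}{(\ell\log n)^C}
\]
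with high probability (Theorem~\ref{th:null}). Up to the factor $(\ell\log n)^C$, the second term is of the order of the total number of edges. For correlated graphs above the information-theoretic threshold, the unseeded relaxation is not exact once $\rho\le(\ell\log n)^{-C}$ (Theorem~\ref{th:lower}).

Makarychev, Manokaran, and Sviridenko \cite{MMS} approximate maximum quadratic assignment within $O(\sqrt n)$ by rounding a linear program whose constraints are implied by level two. We show that the integrality gap is still $n^{1/2-\delta}$ at level $n^{c\delta}$ (Corollary~\ref{cor:gap}). The largest earlier gap at polynomial levels that we know of is $n^{1/4-\delta}$, from the special case of densest $k$-subgraph \cite{JPRX}.

Our proof uses the pseudocalibration and the recursive factorization of Barak et al.\ \cite{BHK}, together with trace bounds for graph matrices \cite{AMP,JPRTX}. Weighted separators come from \cite{JPRTX}. Our treatment of edges inside a separator is modeled on the positive minimum vertex separators of Jones, Potechin, Rajendran, and Xu \cite{JPRX}.

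The new difficulty is that a variable is indexed by a vertex of each graph. Two variables can collide in one graph and not in the other, and then the contribution of the second graph can grow by a power of $n$. Lemma~\ref{lem:potential} shows that this growth is always paid for by the first graph. Its proof treats all densities at once.

\section{Setup and Notation}

Throughout, $c$ and $C$ are positive absolute constants, and ``with high probability'' means with probability $1-o(1)$. We identify a graph with its adjacency matrix.

\begin{definition}[Seeded correlated graphs]\label{def:model}
Let $0<p\le1/2$ and $0\le\rho\le1$. Fix a revealed set $\R\subseteq[n]$, and write $\U=[n]\setminus\R$ and $u=|\U|$.
\begin{enumerate}
\item \textbf{True permutation.} A permutation $\pi^*$ of $[n]$, with matrix $\Pi^*$, is drawn uniformly.
\item \textbf{Edges.} Given $\pi^*$, the pairs $(A_{ij},B_{\pi^*(i)\pi^*(j)})$, $i<j$, are independent. Each consists of two Bernoulli$(p)$ variables with correlation $\rho$.
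\item \textbf{Observation.} We observe $A$, $B$, and $\pi^*|_\R$.
\end{enumerate}
\end{definition}

Subsampling an Erd\H{o}s--R\'enyi parent graph with retention probability $s$ gives $\rho=(s-p)/(1-p)$. A matrix $X$ \emph{respects the seeds} if $X_{r\pi^*(r)}=1$ for all $r\in\R$. The number of common edges under a permutation matrix $X$ is
\[
\ov(X)=\sum_{i<j}\sum_{k\ne l}A_{ij}B_{kl}X_{ik}X_{jl}.
\]

\begin{definition}[Pseudoexpectation]
Let $\ell\ge2$. A \emph{level-$\ell$ pseudoexpectation} is a linear functional $\pE$ on polynomials in $X$ of degree at most $2\ell$ such that
\begin{enumerate}
\item $\pE1=1$, and $\pE f^2\ge0$ whenever $\deg f\le\ell$;
\item $\pE f=0$ whenever $f$ vanishes on all permutation matrices that respect the seeds.
\end{enumerate}
\end{definition}

Condition (2) includes the usual Boolean, row, column, and seed constraints. A pseudoexpectation defines matrices indexed by vertices and by unordered pairs:
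\begin{equation}\label{eq:K}
P=\pE X,\qquad K_{\{i,j\},\{k,l\}}=\pE[X_{ik}X_{jl}+X_{il}X_{jk}].
\end{equation}
Their entries are nonnegative, since a monomial equals its square on permutation matrices. By (2), both are bistochastic. Viewing $A$ and $B$ as vectors indexed by pairs, we have $\pE\ov=\langle A,KB\rangle$.

\section{Description of the Algorithms}

We compare three methods. The first two are those analyzed in \cite{FN}.

\begin{algo}[Seed overlap]\label{alg:overlap}
For unrevealed vertices $i$ of $A$ and $j$ of $B$, compute $\Score(i,j)=\sum_{r\in\R}A_{ir}B_{j\pi^*(r)}$. Match the unrevealed vertices by a maximum-weight assignment for $\Score$, or greedily.
\end{algo}

\begin{algo}[Bistochastic LP]\label{alg:lp}
Minimize $\|AP-PB\|_1=\sum_{i,j}|(AP-PB)_{ij}|$ over bistochastic matrices $P$ that respect the seeds.
\end{algo}

\begin{algo}[Sum of squares at level $\ell$]\label{alg:sos}
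Maximize $\pE\ov$ over level-$\ell$ pseudoexpectations, and return $P=\pE X$. Denote the maximum by $\SOS_\ell(A,B)$.
\end{algo}

A relaxation is \emph{exact} if every optimal solution has $P=\Pi^*$. It \emph{fails} if some feasible solution is strictly better than the true permutation.

\begin{lemma}\label{lem:dominate}
If Algorithm~\ref{alg:sos} fails at some level, then Algorithm~\ref{alg:lp} fails.
\end{lemma}

\begin{proof}
On permutation matrices, $Y_{ij}=(AX-XB)_{ij}$ lies in $\{0,\pm1\}$, so $2(Y_{ij}^2\pm Y_{ij})=(Y_{ij}^2\pm Y_{ij})^2$. Hence $|\pE Y_{ij}|\le\pE Y_{ij}^2$. Summing gives
\[
\|AP-PB\|_1\le\|A\|_1+\|B\|_1-4\,\pE\ov,
\]
with equality when $\pE$ is evaluation at $\Pi^*$.
\end{proof}

\section{Proofs of the Main Results}

The lower bounds are Theorems~\ref{th:null} and~\ref{th:lower}. Theorem~\ref{th:upper} gives the complementary upper bound.

\subsection{Lower Bound: Failure Below the Threshold}

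We first construct a pseudoexpectation on partial matchings, and later complete it to permutations. Through Lemma~\ref{lem:psd}, $A^1$ and $A^2$ are graphs on $[m]$, each distributed as $G(m,q)$, with an arbitrary joint law. Here $m\to\infty$ and $q=m^{-\beta}\in(0,1)$. For a parameter $\eps>0$, set
\[
z=\eps/m,\qquad y=\eps/q,\qquad N=\lceil10\ell^2\log m\rceil,\qquad\Lambda=40N.
\]

We regard an auxiliary graph $G$ as the set of its $v(G)$ vertices and $e(G)$ edges, so $|G|=v(G)+e(G)$. Its \emph{weight} is
\[
\omega(G)=v(G)-\beta e(G),
\]
which is additive over elements. A \emph{matched graph} is a simple graph whose vertices are pairs $a=(a_1,a_2)\in[m]^2$, no two of which agree in a coordinate. For an edge $f=\{a,b\}$ and a \emph{side} $i\in\{1,2\}$, write $A^i_f=A^i_{a_ib_i}$. Put
\[
\chi_f=(A^1_f-q)(A^2_f-q).
\]
A matched graph is \emph{present} if $A_f^1=A^2_f=1$ for all of its edges.

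Take variables $x_a$, $a\in[m]^2$, subject to $x_a^2=x_a$, and write $x_S=\prod_{a\in S}x_a$. Define a linear functional by
\begin{equation}\label{eq:pc}
\pE_0[x_S]=\sum_Gz^{v(G)}y^{e(G)}\prod_{f\in G}\chi_f.
\end{equation}
The sum is over matched graphs $G\supseteq S$ with at most $N$ edges and no isolated vertex outside $S$. Here and below, products over $f$ run over edges. The sum is empty unless $S$ is a partial matching. Monomials indexed by partial matchings are linearly independent as functions on partial matchings. Hence $\pE_0$ annihilates every polynomial that vanishes on all partial matchings.

To prove positivity, we cut each graph in \eqref{eq:pc} into pieces.

\begin{definition}[Diagrams and cuts]
A \emph{diagram} $(G,S,T)$ is a matched graph $G$ with two subgraphs $S$ and $T$, its left and right \emph{boundaries}. Its \emph{size} is $k=2|G|-|S|-|T|$, its \emph{order} is $2e(G)-e(S)-e(T)$, and its \emph{coefficient} is
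\[
\cf(G,S,T)=\eps^{k/2}\,m^{(\omega(S)+\omega(T))/2-\omega(G)}.
\]
A \emph{cut} is a pair of subgraphs $(Z,Z')$ with $S\subseteq Z$, $T\subseteq Z'$, and $Z\cup Z'=G$. Its weight is $\omega(Z\cap Z')=\omega(Z)+\omega(Z')-\omega(G)$. For a vertex set $Y$ and an edge set $F$, the cut \emph{respects} $(Y,F)$ if $Y\subseteq Z'$ and $F\cap Z=\emptyset$. The diagram is
\begin{enumerate}
\item \emph{left} if $(G,T)$ is its unique cut of minimum weight;
\item \emph{$(Y,F)$-tight} if $(S,G)$ respects $(Y,F)$ and has minimum weight among the cuts that do;
\item \emph{middle} if $(S,G)$ and $(G,T)$ both have minimum weight and no vertex outside $S\cup T$ is isolated.
\end{enumerate}
\end{definition}

We use the same letter for a diagram and its graph. A left diagram has the following properties.
\begin{enumerate}
\item[(L1)] No vertex $a\notin S$ is isolated. Otherwise $(G\setminus\{a\},T\cup\{a\})$ is another cut of weight at most $\omega(T)$.
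\item[(L2)] $T$ is an induced subgraph. Otherwise adding an edge to $T$ gives a lighter cut.
\item[(L3)] $\omega(S)>\omega(T)$ unless $G=S=T$. This follows by considering the cut $(S,G)$.
\end{enumerate}

\begin{lemma}[Cutting a diagram]\label{lem:cut}
For a cut $w=(W,W')$ of $(G,S,T)$, put $R=W\cap W'$, $\sigma=(W,S,R)$, and $\gamma=(W',R,T)$.
\begin{enumerate}
\item[(a)] Let $Y$ be a set of vertices of $G$, and let $F$ be a set of edges in $T\setminus S$. Among the cuts that respect $(Y,F)$, exactly one makes $\sigma$ left and $\gamma$ $(Y,F)$-tight. It has minimum weight among those cuts.
\item[(b)] If $\sigma$ is left, then $(G,S,T)$ is left if and only if $\gamma$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(Z,Z')\le(W,W')$ if $Z\subseteq W$ and $Z'\supseteq W'$. The cuts form a lattice, with meet $(Z\cap W,Z'\cup W')$, join $(Z\cup W,Z'\cap W')$, and top element $(G,T)$. By additivity, the weights of any two cuts $t,w$ satisfy
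\begin{equation}\label{eq:modular}
\omega(t)+\omega(w)=\omega(t\wedge w)+\omega(t\vee w).
\end{equation}
Restriction to $W$ identifies the cuts below $w$ with the cuts of $\sigma$. Restriction to $W'$ identifies those above $w$ with the cuts of $\gamma$. Both identifications preserve weight.

(a) The cuts that respect $(Y,F)$ form a nonempty, downward closed sublattice. By \eqref{eq:modular}, it has a smallest element of minimum weight, and this element has the two required properties. Conversely, suppose $w$ has them and $t$ respects $(Y,F)$. Then \eqref{eq:modular} gives $\omega(t)\ge\omega(w)$, with equality only if $t\wedge w=w$. So $w$ is that smallest element.

(b) If $(G,S,T)$ is left, then so is $\gamma$, by the identification above. If $\sigma$ and $\gamma$ are left, then every cut $t$ has $\omega(t)\ge\omega(t\vee w)\ge\omega(T)$. Equality throughout forces $t\ge w$ and $t\vee w=(G,T)$.
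\end{proof}

Cutting from both ends splits a diagram into three pieces. When the corresponding matrices are multiplied, extra terms appear in which the pieces share coordinates. We cut these terms again, and record the history as follows.

\begin{definition}[Chains]\label{def:chain}
A \emph{chain} $c$ is built from a sequence of diagrams, its \emph{pieces}, in which consecutive pieces share a boundary. Gluing disjoint copies of the pieces along these boundaries gives a graph $\Gamma$ with outer boundaries $S,T$. Distinct vertices of $\Gamma$ may agree in one or both coordinates. Size, order, and coefficient are defined by the formulas above, applied to $(\Gamma,S,T)$.

Each edge $f$ of $\Gamma$ carries a \emph{factor}. This is either $\chi_f$ or, if $f$ is \emph{expanded}, one of the four terms of
\begin{equation}\label{eq:expand}
\chi_f=A^1_f\cdot A^2_f+(-q)\cdot A^2_f+A^1_f\cdot(-q)+(-q)\cdot(-q).
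\end{equation}
An expanded edge is \emph{broken on side $i$} if its $i$th multiplicand is $-q$. The chain is \emph{intact} if no edge of $S\cup T$ is broken on either side. Let $\xi(c)$ be the product of all factors.

A \emph{flanking pair} for $c$ is a pair of left diagrams $\gamma,\gamma'$ with right boundaries $S,T$. A vertex of $\gamma\setminus S$ \emph{collides on side $i$} if it shares its $i$th coordinate with a vertex of $\Gamma$ or of $\gamma'\setminus T$. The definition for $\gamma'\setminus T$ is symmetric. The pair is \emph{clean} if there are no collisions.

Chains are generated by two rules.
\begin{enumerate}
\item An \emph{initial} chain is a middle diagram whose boundary edges are expanded in any way and whose other edges are unexpanded.
\item Let $\gamma,\gamma'$ flank $c$. Let $Y,Y'$ be their sets of colliding vertices, and let $F,F'$ be the sets of broken edges of $S,T$. Suppose that $\gamma$ is $(Y,F)$-tight, that $\gamma'$ is $(Y',F')$-tight, and that the pair is clean if and only if $c$ is not intact. Attaching $\gamma,\gamma'$ then gives a \emph{child} of $c$, whose outer boundaries are the left boundaries of $\gamma,\gamma'$. Old edges keep their factors. New edges in the outer boundaries are expanded in any way, and the other new edges are unexpanded.
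\end{enumerate}
\end{definition}

Size and order add over pieces, and coefficients multiply. In rule (2) there is a collision or a broken boundary edge, so one of the new pieces has positive size. By (L3), $\omega(S)+\omega(T)$ increases strictly from parent to child. Hence there are finitely many chains. By (L1), all isolated vertices of $\Gamma$ lie in $S\cup T$.

Let $\mathcal M$ be the set of edgeless matched graphs with at most $\ell$ vertices. The normalized moment matrix is
\[
M[S,T]=z^{-(|S|+|T|)/2}\,\pE_0[x_Sx_T],\qquad S,T\in\mathcal M.
\]
For $S\in\mathcal M$ and matched graphs $R,R'$, define
\[
L_j[S,R]=\sum_\sigma\cf(\sigma)\prod_{f\in\sigma\setminus R}\chi_f,
\qquad
Q_j[R,R']=\sum_c(-1)^{\nu(c)}\cf(c)\,\xi(c).
\]
The first sum is over left diagrams of order $j$ with boundaries $S,R$. The second is over intact chains of order $j$ with outer boundaries $R,R'$, and $\nu(c)$ counts the intact proper ancestors of $c$.

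\begin{lemma}[Factorization]\label{lem:factor}
$M=\sum_{j_1+j_2+j_3\le2N}L_{j_1}Q_{j_2}L_{j_3}^\top$.
\end{lemma}

\begin{proof}
For a chain $c$, consider the flanking pairs $\sigma,\sigma'$ with left boundaries in $\mathcal M$ for which $\sigma,c,\sigma'$ have total order at most $2N$. Such a pair contributes to the entry indexed by these left boundaries. Its contribution is $\cf(c)\xi(c)$ times the terms of $\sigma$ and $\sigma'$ in the definition of $L_j$. Let $\mathsf A(c)$ be the sum over all such pairs, and let $\mathsf C(c)$ be the sum over the clean ones.

We first show that $M=\sum_{c\text{ initial}}\mathsf C(c)$. The entry $M[S,T]$ is the sum of $\cf(G,S,T)\prod_f\chi_f$ over diagrams of order at most $2N$ with no isolated vertex outside $S\cup T$. Apply Lemma~\ref{lem:cut}(a) with $Y=F=\emptyset$ to split off a left diagram $(\sigma,S,R)$. Apply it again to the remainder, with its boundaries reversed, to split off $(\sigma',T,R')$. Call what remains $\tau$.

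The first remainder and $\tau$ both have minimum cut weight $\omega(R')$. So the first remainder is tight exactly when $\omega(R)=\omega(R')$, that is, when both extreme cuts of $\tau$ have minimum weight. By (L1), the condition on isolated vertices holds for $G$ exactly when it holds for $\tau$. By (L2), a middle diagram and a clean flanking pair share no edges outside their boundaries, so they glue to a diagram with this decomposition. Thus the diagrams $G$ correspond bijectively to middle diagrams with clean flanking pairs. Expanding the boundary edges of $\tau$ by \eqref{eq:expand} proves the claim.

Now fix $c$ and a flanking pair $\sigma,\sigma'$ that is clean if and only if $c$ is not intact. Define $Y,Y',F,F'$ as in rule (2). Lemma~\ref{lem:cut}(a) splits $\sigma$ into a left diagram $\sigma_1$ and a $(Y,F)$-tight diagram $\gamma$, which is left by part (b). Split $\sigma'$ in the same way. All colliding vertices lie in $\gamma$ and $\gamma'$. After the new boundary edges are expanded, $\gamma,\gamma'$ therefore define children of $c$, and $\sigma_1,\sigma_1'$ flank them cleanly.

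Conversely, take a child with a clean flanking pair $\sigma_1,\sigma_1'$. By (L2) and Lemma~\ref{lem:cut}(b), the unions $\sigma_1\cup\gamma$ and $\sigma_1'\cup\gamma'$ are left diagrams. They have the same colliding vertices as $\gamma,\gamma'$, so the uniqueness in part (a) recovers the given splitting. This bijection preserves total order and the product of coefficients. Hence
\[
\sum_{c'\text{ child of }c}\mathsf C(c')=
\begin{cases}
\mathsf A(c)-\mathsf C(c),&c\text{ intact},\\
\mathsf C(c),&\text{otherwise}.
\end{cases}
\]
Iterating gives $M=\sum_{c\text{ intact}}(-1)^{\nu(c)}\mathsf A(c)$, as required.
\end{proof}

We next bound the contribution of one graph $A^i$. A \emph{pattern} is a graph $G$ with at most $\Lambda$ elements, two subgraphs $S,T$, and a polynomial $\psi_g(t)$ on each edge $g$. Each $\psi_g$ is a product of between $1$ and $\Lambda$ factors equal to $t$ or $t-q$. The edge $g$ is \emph{centered} if $\psi_g(t)=t-q$.

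A \emph{cover} is a pair of subgraphs $Z\supseteq S$ and $Z'\supseteq T$ whose union contains every centered edge. Let $\mu$ be the minimum of $\omega(Z)+\omega(Z')$ over covers. The matrix of the pattern is
\[
H^i[\phi_S,\phi_T]=\sum_\phi\prod_g\psi_g(A^i_{\phi(g)}).
\]
Here $\phi_S,\phi_T$ are injective labelings of the vertices of $S,T$ by $[m]$, and $\phi$ runs over injective labelings of $G$ that extend both. The following is a version of the sparse norm bound of \cite{JPRTX}.

\begin{lemma}[Norm bound]\label{lem:norm}
With high probability, for both $i$, every pattern, and every $k\ge\max\{1,|G\setminus(S\cap T)|\}$,
\[
\|H^i\|\le\Lambda^{6k}m^{\omega(G)-\mu/2}.
\]
\end{lemma}

\begin{proof}
We may assume $k\le\Lambda$. Put $h=\Lambda^3$ and $H=H^i$. Expand $\E\tr(HH^\top)^h$ over labelings $\phi_1,\dots,\phi_{2h}$, where cyclically consecutive labelings agree alternately on $T$ and on $S$. Let $\Omega$ be the union of their images. Let $Z_t$ be the subgraph of $G$ induced by the vertices whose $\phi_t$-label occurs in an earlier copy. Define $Z_t'$ in the same way using later copies.

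Each element of $\Omega$ has one first and one last occurrence. A vertex occurs for the first time in copy $t$ exactly when it is outside $Z_t$, and every edge outside $Z_t$ occurs for the first time there. The same holds for last occurrences and $Z'_t$. Since edges have negative weight,
\[
2\omega(\Omega)\le\sum_t\bigl(2\omega(G)-\omega(Z_t)-\omega(Z_t')\bigr).
\]

A term has nonzero expectation only if the image of every centered edge occurs in another copy. In that case $Z_t,Z_t'$ form a cover, in one order or the other, for $1<t<2h$. For $t=1$ and $t=2h$ one of the two graphs is empty, and replacing it by $S$ gives a cover. Therefore
\[
\omega(\Omega)\le2h(\omega(G)-\mu/2)+\Lambda.
\]

There are at most $(2hk)^{2hk}$ ways for the labels to coincide. Since $|\psi_g|\le1$ on $\{0,1\}$ and $\E|\psi_g|\le2q$, each way contributes at most $2^{e(\Omega)}m^{\omega(\Omega)}$. Also $e(\Omega)\le\Lambda+2hk\le4hk$ and $m^{\Lambda/(2h)}\le2$. Thus
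\[
\bigl(\E\|H\|^{2h}\bigr)^{1/(2h)}\le2(8hk)^km^{\omega(G)-\mu/2}.
\]
For large $m$, Markov's inequality shows that the asserted bound fails with probability at most $\exp(-2h)$. The number of patterns is $\exp(O(\Lambda^2\log\Lambda))$, so a union bound finishes the proof.
\end{proof}

We attach such data to side $i$ of a chain. Delete from $\Gamma$ the edges outside $S\cup T$ that are broken on side $i$, and let $d_i$ be their number. Project what remains to the $i$th coordinate, obtaining a simple graph $G_i$. The projection is injective on each piece and each boundary. Call an edge of $G_i$ centered if it has exactly one undeleted preimage and that preimage is unexpanded. Let $\mu_i$ be the resulting minimum over covers, and define
\[
\Psi_i(c)=\mu_i-2\omega(G_i)+2\beta d_i+\omega(\Gamma).
\]
This is chosen so that
\begin{equation}\label{eq:balance}
\cf(c)\prod_{i=1}^2q^{d_i}m^{\omega(G_i)-\mu_i/2}
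=\eps^{k/2}\,m^{(\omega(S)+\omega(T)-\Psi_1(c)-\Psi_2(c))/2},
\end{equation}
where $k$ is the size of $c$. The key point is that the last exponent is never positive.

\begin{lemma}[The two sides balance]\label{lem:potential}
Every chain satisfies $\Psi_1(c)+\Psi_2(c)\ge\omega(S)+\omega(T)$.
\end{lemma}

\begin{proof}
For an initial chain, $d_i=0$, the graph $G_i$ is a copy of $\Gamma$, and every cover is a cut. Hence $\Psi_i(c)\ge\omega(S)=\omega(T)$.

Let $c^+$ be a child of $c$, with new pieces $(\gamma,S^+,S)$ and $(\gamma',T^+,T)$. Let $Y_i\subseteq Y$ be the vertices that collide on side $i$, and let $F_i\subseteq F$ be the edges broken on side $i$. Let $r_i$ be the minimum weight of a cut of $\gamma$ that respects $(Y_i,F_i)$. Define $r_i'$ in the same way for $\gamma'$.

The meet of the minimizers for $r_1$ and $r_2$ respects $(Y,F)$, so by tightness it has weight at least $\omega(S^+)$. Their join has weight at least $\omega(S)$, because $\gamma$ is left. By \eqref{eq:modular} and symmetry,
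\[
r_1+r_2\ge\omega(S^+)+\omega(S),\qquad r_1'+r_2'\ge\omega(T^+)+\omega(T).
\]
The lemma therefore follows by induction once we prove
\begin{equation}\label{eq:step}
\Psi_i(c^+)\ge\Psi_i(c)+r_i-\omega(S)+r_i'-\omega(T).
\end{equation}

Fix $i$, and identify $\gamma,\gamma'$ with their projections. Write $G,\mu,d$ for the data of $c$ on this side, and $G^+,\mu^+,d^+$ for those of $c^+$. Put
\[
\widehat G=\gamma\cup G\cup\gamma',\qquad J=\gamma\cap(G\cup\gamma'),\qquad J'=\gamma'\cap(G\cup\gamma).
\]
Then $J\supseteq S\cup Y_i$, and likewise for $J'$. By tightness, every broken edge of $S\cup T$ lies outside the new boundaries. So the newly deleted edges are those of $S\cup T$ that are broken on side $i$. Let $b$ be the number of them whose projection still belongs to $G^+$. The graph $G^+$ arises from $\widehat G$ by removing at most $d^+-d-b$ edges, and hence
\begin{equation}\label{eq:delete}
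-2\omega(G^+)+2\beta d^+\ge-2\omega(\widehat G)+2\beta d+2\beta b.
\end{equation}

Take a cover $(Z,Z')$ of $G^+$ that attains $\mu^+$, and set
\begin{align*}
w_L&=\omega(Z\cap\gamma)+\omega((Z'\cap\gamma)\cup J)-\omega(\gamma),\\
w_M&=\omega((Z\cup J)\cap G)+\omega((Z'\cup J')\cap G),\\
w_R&=\omega(Z'\cap\gamma')+\omega((Z\cap\gamma')\cup J')-\omega(\gamma').
\end{align*}
An edge of $\gamma\setminus J$ lies in $S^+$ or is centered in $G^+$. By (L1), a vertex of $\gamma\setminus J$ lies in $S^+$ or on such an edge. So $(Z\cap\gamma,(Z'\cap\gamma)\cup J)$ is a cut of $\gamma$, of weight $w_L$. Removing from its first part the edges of $F_i$, of which it has at most $b$, gives a cut that respects $(Y_i,F_i)$. Thus $w_L\ge r_i-\beta b$, and similarly $w_R\ge r_i'-\beta b$.

A centered edge of $G$ outside $J\cup J'$ is still centered in $G^+$. So the two graphs in $w_M$ form a cover of $G$, and $w_M\ge\mu$.

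Finally, we count how often an element of $\widehat G$ occurs in $w_L+w_M+w_R$. Let $\zeta$ be the number of the sets $Z,Z'$ that contain it. Up to symmetry the cases are as follows.
\[
\begin{array}{l|ccccc}
\text{lies in exactly}&\gamma&G&\gamma,G&\gamma,\gamma'&\gamma,G,\gamma'\\\hline
\text{net count}&\zeta-1&\zeta&\zeta+1&\zeta&\zeta+2
\end{array}
\]
This gives the identity
\[
w_L+w_M+w_R=\mu^++\omega(\gamma)+2\omega(G)+\omega(\gamma')-2\omega(\widehat G).
\]
Combining it with the three lower bounds and with \eqref{eq:delete}, we get
\[
\mu^+-2\omega(G^+)+2\beta d^++\omega(\gamma)+\omega(\gamma')\ge\mu-2\omega(G)+2\beta d+r_i+r_i'.
\]
Passing from $c$ to $c^+$ increases $\omega(\Gamma)$ by $\omega(\gamma)-\omega(S)+\omega(\gamma')-\omega(T)$. This proves \eqref{eq:step}.
\end{proof}

An intact chain has $\xi(c)=0$ unless both outer boundaries are present. A left diagram counted in $L_j$, $j\le2N$, has at most $2N$ edges, and by (L1) at most $\ell+4N$ vertices. In Lemma~\ref{lem:factor} we may therefore restrict the inner indices to present graphs within these two bounds. We do so from now on, and put
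\[
L=\sum_{j\le2N}L_j,\qquad Q=\sum_{j\le2N}Q_j.
\]

\begin{lemma}\label{lem:LQ}
There is an absolute constant $C_1$ such that, if $\eps\le\Lambda^{-C_1}$, then the following holds with high probability. With $\eta=1/100$, for all $j\le2N$,
\[
\|Q_j-\mathbf 1_{j=0}I\|\le2\eta^{\max\{j,1\}},\qquad\|L_j\|\le m^\ell\eta^j.
\]
Moreover, the row of $L$ indexed by $\emptyset$ has norm at most $2$.
\end{lemma}

\begin{proof}
The intact chains of size zero contribute the identity. Consider a contributing chain $c$ of size $k\ge1$. It has at most $3N$ edges and $16N$ vertices, so $|\Gamma|,k\le\Lambda$. At most $k$ of its elements lie outside $S\cap T$. The elements of $S\cap T$ lie in every piece and every boundary.

Group the chains into orbits under separate relabelings of the two coordinates. On side $i$, multiply the side-$i$ multiplicands of the undeleted edges that have the same projection. This makes $G_i$ a pattern, with a matrix $H^i$. The sum of the values $\xi$ over the orbit of $c$, placed in the entries indexed by the outer boundaries, is
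\[
\pm\frac{q^{d_1+d_2}}{|\Aut c|}\,E_S(H^1\otimes H^2)E_T^\top.
\]
Here $\Aut c$ consists of the relabelings of the coordinates used by $c$ that fix $c$. The $0$--$1$ matrix $E_S$ sends a pair of labelings of $S$ to the resulting matched graph, so $\|E_S\|^2=|\Aut S|$.

At most $2k$ vertices lie outside $S\cap T$ or on an edge outside $S\cap T$. An automorphism of $S$ that fixes those of them in $S$ extends to $c$. Indeed, the vertices it moves lie, with all their edges, in every piece and boundary. They share no coordinate with any other vertex, and their edges all have factor $A^1_fA^2_f$. Hence $|\Aut S|,|\Aut T|\le\Lambda^{2k}|\Aut c|$. By Lemma~\ref{lem:norm}, \eqref{eq:balance}, and Lemma~\ref{lem:potential}, the contribution of the orbit to $Q_j$ has norm at most $\Lambda^{14k}\eps^{k/2}$.

Fix the isomorphism type of $S$. A chain of size $k$ has at most $2k+1$ pieces. Its orbit is determined by the number of pieces and by the following data for each element outside $S\cap T$:
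\begin{enumerate}
\item which element of $S$ it is, if any;
\item for an edge, its endpoints and its factor;
\item for a vertex and each side, an earlier listed vertex with the same coordinate, if any;
\item the interval of consecutive pieces and boundaries that contain it.
\end{enumerate}
So there are $\Lambda^{O(k)}$ orbits. The same holds if we fix the type of $T$ instead.

Partition $Q_j-\mathbf 1_{j=0}I$ into blocks according to the isomorphism types of its indices. Size is at least order. For $C_1$ large, the norms of the blocks in any block row or block column therefore sum to at most $\sum_{k\ge\max\{j,1\}}\eta^k$. The Schur test gives the first bound.

We treat a left diagram $(\sigma,S,R)$ of size $k\ge1$ in the same way, giving each edge of $R$ the factor $A^1_fA^2_f$. This does not change the columns indexed by present graphs. By (L1) every cover is a cut, so $\mu_i\ge\omega(\sigma)+\omega(R)$. The orbit thus contributes norm at most
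\[
\Lambda^{14k}\eps^{k/2}m^{(\omega(S)-\omega(R))/2}.
\]

With high probability, every subgraph $R$ of $A^1$ with at most $\Lambda$ vertices has $m^{\omega(R)}\ge\Lambda^{-4e(R)}$. Indeed, there are at most $\Lambda^{2t+1}$ types with $t\ge1$ edges, and a violating type appears with probability less than $\Lambda^{-4t}$. Since $S$ is edgeless, $e(R)\le k$. So an orbit with a present column contributes at most $\Lambda^{16k}\eps^{k/2}m^{|S|/2}$.

For $C_1$ large, the orbits with a given $|S|$ and size $k\ge0$ contribute at most $\eta^km^{|S|/2}$ in total. Summing gives $\|L_j\|\le2(\ell+1)m^{\ell/2}\eta^j\le m^\ell\eta^j$. The case $S=\emptyset$ gives the last claim.
\end{proof}

\begin{lemma}[Positivity]\label{lem:psd}
Let $\eps\le\Lambda^{-C_1}$. With high probability $\pE_0[1]>0$, and $\pE=\pE_0/\pE_0[1]$ satisfies $\pE f^2\ge0$ whenever $\deg f\le\ell$. Moreover,
\[
\pE[x_ax_b]\ge\frac{\eps^3}{32m^2q}\qquad\text{whenever }A^1_{a_1b_1}=A^2_{a_2b_2}=1.
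\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:factor} and~\ref{lem:LQ}, we have $\|Q-I\|\le1/2$ and
\[
\|M-LQL^\top\|\le2m^{2\ell}\sum_{j>2N}(j+1)^2\eta^j\le m^{2\ell}\exp(-N)\le m^{-9\ell^2}.
\]
By (L3), the columns of $L$ indexed by $\mathcal M$ form a matrix $I+W$, where $W[S,R]=0$ unless $|R|<|S|$. Thus $W^{\ell+1}=0$ and $\|W\|\le3m^\ell$, so $\|(I+W)^{-1}\|\le m^{2\ell^2}$. It follows that $LL^\top\succeq m^{-4\ell^2}I$, and therefore
\[
\tfrac14LL^\top\preceq M\preceq2LL^\top.
\]
This proves positivity, and also $0<\pE_0[1]=M[\emptyset,\emptyset]\le8$.

Let $S=\{a,b\}$ be as in the statement, and let $R$ be $S$ with the edge added. The diagram $(R,S,R)$ is left. It is the only left diagram with these boundaries, because in any such diagram $\sigma$ the cut $(R,\sigma)$ has weight $\omega(R)$. Hence $L[S,R]=\sqrt y$, and $\pE_0[x_ax_b]=z^2M[S,S]\ge z^2y/4$.
\end{proof}

We return to the model of Definition~\ref{def:model}. Set $\eps=(\ell\log n)^{-3C_1}$. For large $n$ and $m\le n$, this is at most $\Lambda^{-C_1}$.

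\begin{lemma}[Completion]\label{lem:complete}
Suppose that $\eps^6pu^2/\sqrt{pun}\to\infty$. With high probability there is a level-$\ell$ pseudoexpectation with $\pE X_{i\pi^*(i)}=0$ for all $i\in\U$ and
\[
\pE\ov\ge\ov(\Pi^*)+c\,\eps^6pu^2-\rho pun.
\]
\end{lemma}

\begin{proof}
Relabel so that $\pi^*$ is the identity and $\U=\{1,\dots,u\}$. Put $m=\lfloor u/8\rfloor$ and $q=\eps^3p/2048$. The hypothesis implies $m^2q\to\infty$. Let $V_1=\{1,\dots,m\}$ and $V_2=V_1+2m$. Form $A^1$ from the edges of $A$ inside $V_1$, and $A^2$ from the edges of $B$ inside $V_2$, by keeping each independently with probability $q/p$. Apply Lemma~\ref{lem:psd} to these two graphs. On the exceptional event of that lemma, let $\pE$ be evaluation at $x=0$.

If $x$ is the matrix of a partial matching, then
\[
\begin{pmatrix}x&I-\operatorname{diag}(x\mathbf 1)\\ I-\operatorname{diag}(x^\top\mathbf 1)&x^\top\end{pmatrix}
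\]
is a permutation matrix on $\{1,\dots,2m\}$. Extend it by the identity, and follow it by the cyclic shift of $\U$ by $2m$. The resulting matrix $X(x)$ is affine in $x$ and respects the seeds. So substituting $X(x)$ for $X$ defines a level-$\ell$ pseudoexpectation.

Every vertex of $\U$ moves forward cyclically by between $1$ and $4m-1<u/2$ places. Hence no vertex of $\U$ is fixed, and no pair meeting $\U$ is fixed. Restrict all vectors, and the matrix $K$ of \eqref{eq:K}, to the at most $un$ pairs that meet $\U$. Then $K$ is bistochastic with zero diagonal. With $\bar A=A-p$ and $\bar B=B-p$,
\[
\pE\ov-\ov(\Pi^*)=\langle\bar A,K\bar B\rangle-\langle\bar A,\bar B\rangle.
\]
The last inner product has mean at most $\rho pun$ and variance at most $pun$.

Condition on $A^1,A^2$. This fixes $K$, and the pairs $(A_e,B_e)$ remain independent. Write $\bar A=a+a'$ and $\bar B=b+b'$, where $a,b$ are the conditional means. Since $\|K\|\le1$, the terms $\langle a',Kb\rangle$ and $\langle a,Kb'\rangle$ have second moments at most $\E\|b\|^2\le pun$ and $\E\|a\|^2\le pun$. In $\langle a',Kb'\rangle=\sum_{e\ne f}K_{ef}a'_eb'_f$, terms belonging to different sets $\{e,f\}$ are conditionally orthogonal. Its second moment is therefore at most $2\E\|a'\|^2\le2pun$. By Chebyshev's inequality, with high probability,
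\begin{equation}\label{eq:gain}
\pE\ov-\ov(\Pi^*)\ge\langle a,Kb\rangle-\rho pun-o(\eps^6pu^2).
\end{equation}

Let $\bar A^i$ equal $A^i-q$ on pairs inside $V_i$ and zero elsewhere. Since $V_1$ and $V_2$ are disjoint, computing covariances gives
\[
a=\kappa(\bar A^1+\rho\bar A^2),\qquad b=\kappa(\bar A^2+\rho\bar A^1),\qquad\kappa=\frac{1-p}{1-q}\ge\frac12.
\]
Thus $a/\kappa$ is $A^1+\rho A^2$ minus a vector with entries in $[0,q]$, and similarly for $b/\kappa$. As $K$ is bistochastic,
\[
\kappa^{-2}\langle a,Kb\rangle\ge\langle A^1,KA^2\rangle-2q\bigl(e(A^1)+e(A^2)\bigr).
\]
With high probability both edge counts lie in $[m^2q/4,m^2q]$. Then Lemma~\ref{lem:psd} gives
\[
\langle A^1,KA^2\rangle\ge2e(A^1)e(A^2)\frac{\eps^3}{32m^2q}\ge\frac{\eps^3m^2q}{256},
\]
while the subtracted term is at most $4m^2q^2\le\eps^3m^2q/512$. So $\langle a,Kb\rangle\ge\eps^3m^2q/2048$, which is of order $\eps^6pu^2$. Now apply \eqref{eq:gain}.
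\end{proof}

We can now prove the lower bounds.

\begin{theorem}\label{th:null}
There are absolute constants $c,C>0$ such that the following holds. Let $A,B\sim G(n,p)$ be independent, with $1/n\le p\le1/2$ and no seeds. If $2\le\ell\le n^c$, then with high probability
\[
\SOS_\ell(A,B)\ge p^2\binom n2+\frac{pn^2}{(\ell\log n)^C}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:complete} with $\rho=0$ and $u=n$. Its hypothesis holds for small $c$, since $\eps^6n\sqrt p\ge\eps^6\sqrt n\to\infty$. The variable $\ov(\Pi^*)\sim\Bin(\binom n2,p^2)$ has standard deviation at most $np=o(\eps^6pn^2)$. Take $C=18C_1+1$.
\end{proof}

\begin{corollary}\label{cor:gap}
In Theorem~\ref{th:null}, let $p=n^{-1/2}$. With high probability,
\[
\frac{\SOS_\ell(A,B)}{\max_X\ov(X)}\ge\frac{\sqrt n}{(\ell\log n)^{C+1}},
\]
where the maximum is over permutation matrices.
\end{corollary}

\begin{proof}
For fixed $X$, the variable $\ov(X)$ is binomial with mean at most $n/2$. It exceeds $n\log n$ with probability at most $(2/\log n)^{n\log n}=o(1/n!)$. So the denominator is at most $n\log n$ with high probability.
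\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ such that the following holds in the model of Definition~\ref{def:model}. Suppose that $\ell\ge2$, that $n\min\{p\rho,\rho^2\}\ge1$, and that
\[
u\ge\rho n(\ell\log n)^C.
\]
With high probability there is a level-$\ell$ pseudoexpectation with $\pE\ov>\ov(\Pi^*)$ and $\pE X_{i\pi^*(i)}=0$ for every $i\in\U$. In particular, Algorithms~\ref{alg:lp} and~\ref{alg:sos} fail.
\end{theorem}

\begin{proof}
With $C=18C_1+1$ we have $\eps^6pu^2\ge\rho pun\log n$. Since $u\ge\rho n$,
\[
\frac{\eps^6pu^2}{\sqrt{pun}}\ge\rho\sqrt{pun}\,\log n\ge\sqrt{(n\rho^2)(np\rho)}\,\log n\to\infty.
\]
The claims follow from Lemmas~\ref{lem:complete} and~\ref{lem:dominate}.
\end{proof}

\subsection{Upper Bound: Exactness Above the Threshold}

The condition on $u$ in Theorem~\ref{th:lower} is sharp up to the factor $(\ell\log n)^C$. The proof follows the idea of \cite{FN}: the linear term coming from the seeds dominates the unrevealed block.

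\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that the following holds with high probability whenever $n\min\{p\rho,\rho^2\}\ge C\log n$.
\begin{enumerate}
\item If $u\le n/2$, then Algorithm~\ref{alg:overlap} returns $\pi^*$.
\item If $u\le\rho n/200$, then Algorithm~\ref{alg:lp} is exact, and so is Algorithm~\ref{alg:sos} at every level $\ell\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Relabel so that $\pi^*$ is the identity, and put $g=|\R|\rho p(1-p)\ge np\rho/4$. The score $\Score(i,j)$ is binomial, with mean $|\R|p^2+g$ if $i=j$ and $|\R|p^2$ otherwise. By Bernstein's inequality, it deviates from its mean by more than $g/4$ with probability at most
\[
2\exp\Bigl(-\frac{g^2}{32np^2+35g}\Bigr)\le n^{-3}.
\]
So with high probability every diagonal score exceeds every off-diagonal score by at least $g/2$. This proves (1).

For (2), let $\Delta$ be the largest degree in the subgraphs $A_\U,B_\U$ induced by $\U$. A Chernoff bound gives $\Delta\le6(pu+\log n)\le g/4$ with high probability. For a feasible $P$, let $P_\U$ be its unrevealed block and put $t=\sum_{i\in\U}(1-P_{ii})$. Then
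\[
\|P_\U-I\|_1=2t,\qquad\langle I-P_\U,\Score\rangle\ge gt/2.
\]

For $a\in\{0,1\}$ and $b\in[0,1]$, we have $|a-b|=a+b-2ab$. Applying this to the two blocks between $\R$ and $\U$ gives
\[
\|AP-PB\|_1=\text{const}-4\langle P_\U,\Score\rangle+\|A_\U P_\U-P_\U B_\U\|_1.
\]
As $P_\U$ moves away from $I$, the middle term grows by at least $2gt$, while the last term drops by at most $4\Delta t\le gt$. So Algorithm~\ref{alg:lp} is exact.

Now let $P$ and $K$ come from a pseudoexpectation. The edges between $\R$ and $\U$ contribute $\langle P_\U,\Score\rangle$ to $\pE\ov$. For $e=\{i,j\}\subseteq\U$, the inequality $\pE[(1-X_{ii})(1-X_{jj})]\ge0$ gives
\[
(KB)_e\le B_e+1-K_{ee}\le B_e+(1-P_{ii})+(1-P_{jj}).
\]
Summing over the edges of $A_\U$, we obtain
\[
\pE\ov\le\ov(\Pi^*)-gt/2+\Delta t\le\ov(\Pi^*)-gt/4.
\]
Every optimum therefore has $t=0$.
\end{proof}

\begin{corollary}\label{cor:threshold}
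There are absolute constants $c,C>0$ such that the following holds. Fix $0<\theta<1/2$ and $0\le\alpha<1$. Let $\rho=n^{-\theta}$ and $u=\lfloor n^{1-\alpha}\rfloor$, and suppose that $p\le1/2$ and $np\rho\ge C\log n$. With high probability:
\begin{enumerate}
\item if $\alpha>\theta$, then Algorithm~\ref{alg:lp} and every level of Algorithm~\ref{alg:sos} are exact;
\item if $\alpha<\theta$, then Algorithm~\ref{alg:lp} fails, and so does Algorithm~\ref{alg:sos} at every level $2\le\ell\le n^{c(\theta-\alpha)}$;
\item if $\alpha>0$, then Algorithm~\ref{alg:overlap} returns $\pi^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $u/(\rho n)\sim n^{\theta-\alpha}$ and $n\rho^2\gg\log n$. Parts (1) and (3) follow from Theorem~\ref{th:upper}. For (2), apply Theorem~\ref{th:lower} at the largest level in the range, and restrict the pseudoexpectation to the lower levels.
\end{proof}

\section{Discussion}

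Up to the factor $(\ell\log n)^C$, and under the signal condition of Theorem~\ref{th:upper}, exactness is decided by comparing the unrevealed fraction $u/n$ with the correlation $\rho$. The true permutation gains about $\rho pun$ common edges over a random completion of the seeds. A pseudoexpectation can gain almost $pu^2$ inside the unrevealed block without using the correlation at all.

Our lower bounds concern the optimum of the relaxation. They do not exclude recovery by rounding a fractional optimum, or by another algorithm. Indeed, for $0<\alpha<\theta$ the true permutation is easy to find, although polynomially many levels of the hierarchy cannot certify that it maximizes the overlap.

The main open case is constant correlation, which includes the regime of \cite{FN}. Our argument loses a power of $\ell\log n$ for each vertex and edge of a chain, both in Lemma~\ref{lem:norm} and in the count of orbits. It would be interesting to know whether, at logarithmic degree and small constant correlation, every fixed level of the hierarchy needs a positive fraction of the vertices as seeds.

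\end{document}
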